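\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[An Arithmetic Threshold for Non-Linear Filters]{An Arithmetic Threshold for Unique Ergodicity of Non-Linear Filters of Random Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the filter of a Bernoulli random walk on a compact abelian group. One circle coordinate, which moves by an irrational angle $\alpha$, is measured in Gaussian noise, and each measurement is lost with probability $\eps$. The filter always has an aperiodic reachable state. Let $\beta(\alpha)$ be the exponential rate of rational approximation of $\alpha$, and let $\eps_c=1/\cosh 2\beta(\alpha)$. Suppose that the measured coordinate does not determine the state. If $\eps<\eps_c$, the filter has uncountably many ergodic invariant measures at all small noise levels. If $\eps\ge\eps_c$, it is uniquely ergodic at every noise level, under a condition that holds on the two-torus for every $\alpha$ and almost every hidden angle. When the state is the measured coordinate itself, the filter is always uniquely ergodic, and at small noise the same threshold separates a purely atomic stationary filter from a singular continuous one.
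\end{abstract}

\maketitle

\section{Introduction}

Demirci and Y\"uksel \cite{DY} show that a topologically reachable filter state implies unique ergodicity when the state space is compact, the channel is Lipschitz in total variation, and the signal contracts the Wasserstein distance by a factor $\theta<1$. Their equicontinuity constant grows like $1/(1-\theta)$. The basic signals with $\theta=1$ are random isometries, and the simplest of these are random rotations. What decides unique ergodicity for them?

We answer this question for Bernoulli rotations measured in Gaussian noise, with measurements lost with probability $\eps$. A reachable state exists for all parameter values, so it decides nothing. At small noise the outcome depends instead on how well the observed angle $\alpha$ is approximated by rationals, and the threshold is exactly
\[
\eps_c(\alpha)=\frac{1}{\cosh 2\beta(\alpha)},\qquad
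\beta(\alpha)=\limsup_{q\to\infty}\frac1q\log\frac1{\norm{q\alpha}} .
\]
Here $\norm{\cdot}$ is the distance to the nearest integer. Theorem~\ref{thm:main} shows that unique ergodicity changes at this value when part of the state is hidden, under a condition on the hidden part (Assumption~\ref{as:res}). Theorem~\ref{thm:type} shows that, when nothing is hidden, the stationary filter changes there from purely atomic to singular continuous.

The formula has a simple interpretation. About once in $\exp(q\operatorname{arccosh}(1/\eps))$ time steps, a run of lost measurements leaves two equally plausible paths that differ by $q$ rotations. Later measurements need about $\norm{q\alpha}^{-2}$ steps to tell these paths apart. The threshold is the point at which the two times balance.

\section{Notation and preliminaries}

Let $\TT=\mathbb{R}/\mathbb{Z}$ and $\e(t)=e^{2\pi it}$. For a complex number $y\ne0$, define $\arg y\in\TT$ by $y=|y|\,\e(\arg y)$.

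The state space $\X$ is a compact abelian group with a translation invariant metric $d$ and Haar probability measure $\lambda$. Fix an element $g\in\X$ that generates a dense subgroup, and a Lipschitz homomorphism $\chi:\X\to\TT$ such that $\alpha:=\chi(g)$ is irrational. We call $H:=\ker\chi$ the \emph{hidden subgroup}. For $\eps\in[0,1)$ and $\sigma>0$, the model is
\begin{equation}\label{model}
X_n=X_0+S_ng,\qquad \Phi_n=\chi(X_n)=\Phi_0+\alpha S_n,\qquad Y_n=B_n\big(\e(\Phi_n)+\sigma V_n\big),
\end{equation}
where $S_n=\xi_1+\dots+\xi_n$. The steps $\xi_n$ are uniform on $\{0,1\}$, the variables $B_n\in\{0,1\}$ satisfy $\Pr(B_n=0)=\eps$, and the real and imaginary parts of $V_n$ are independent standard Gaussians. All these variables and $X_0$ are independent. A lost measurement is recorded as $Y_n=0$, so $B_n$ is almost surely a function of $Y_n$. We put $b=1-\eps$, and write $\T$ and $\Q$ for the transition kernel and the channel.

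Let $\Z$ be the compact space of probability measures on $\X$ with the weak topology, and write $z(f)=\int f\,dz$. The filter is $Z_n=\Pr(X_n\in\cdot\mid Y_1^n)$, where $Y_1^n=(Y_1,\dots,Y_n)$ and $Z_0$ is the law of $X_0$. It satisfies $Z_{n+1}=F(Z_n,Y_{n+1})$, with
\begin{equation}\label{update}
F(z,y)(dx)\ \propto\ \exp\big(\sigma^{-2}\operatorname{Re}[\bar y\,\e(\chi(x))]\big)\,(z\T)(dx).
\end{equation}
It is a Markov chain on $\Z$, whose kernel we denote by $\eta$.

\begin{definition}
The filter is \emph{uniquely ergodic} if $\eta$ has exactly one invariant probability measure. As in \cite{DY}, a state $z^*$ is \emph{reachable} if for each neighborhood $O$ of $z^*$ and each $z$ there is an $n$ with $\eta^n(O\mid z)>0$. It is \emph{aperiodic} if, for each such $O$, we have $\eta^n(O\mid z^*)>0$ for all large $n$. The filter is an \emph{$L$-chain} if $\{\eta^nf\}_{n\ge1}$ is equicontinuous for each Lipschitz function $f$ on $\Z$.
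\end{definition}

We abbreviate $\beta=\beta(\alpha)\in[0,\infty]$, and set $\eps_c(\alpha)=0$ if $\beta=\infty$. For Lebesgue almost every $\alpha$ we have $\beta=0$ and $\eps_c=1$. A \emph{resonance sequence} is an increasing sequence of positive integers $q_k$ with $q_k^{-1}\log(1/\norm{q_k\alpha})\to\beta$. One can always be extracted from the denominators of the convergents of $\alpha$.

\subsection{Literature Review}

The problem of unique ergodicity goes back to Blackwell \cite{Bl}. Kaijser \cite{Ka} showed that it can fail for an ergodic finite signal, and Chigansky and van Handel \cite{CvH} settled the countable case. For observations with a strictly positive density, as in \eqref{model}, there are three main positive theories. They assume convergence of the signal in total variation \cite{vH09}, an asymptotic coupling \cite{TvH}, or observability \cite{vHobs}. None of them covers \eqref{model} when $H\ne\{0\}$. The law of the signal started at a point is singular to $\lambda$ at all times. Two copies cannot converge to each other unless they start in the same coset of $\mathbb{Z}g$. Priors that differ by a translation in $H$ give the same observation law.

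Van Handel \cite{vH12} constructed a filter that is not uniquely ergodic despite additive Gaussian noise; the signal is a random walk in random scenery, on an infinite-dimensional state space. Rebeschini and van Handel \cite{RvH} found a phase transition in the noise level for a model with infinite-dimensional signal and observations, without locating the critical value. Localization of the posterior of a hidden random walk observed through noisy images is studied in the physics literature \cite{KL,MN}. We know of no earlier result in which the ergodic behavior of a filter is determined by an arithmetic condition.

The closest analogue is in spectral theory. Avila, You and Zhou \cite{AYZ} proved that, for $0<\beta(\alpha)<\infty$ and almost every phase, the almost Mathieu operator passes from singular continuous to pure point spectrum at coupling $e^{\beta(\alpha)}$. Our use of a single good rational approximation in Lemma~\ref{lem:forget} is in the spirit of Gordon's argument \cite{Go}. No spectral result is used below.

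We borrow several other ideas. The convexity argument in Lemma~\ref{lem:criterion} is Kunita's \cite{Ku}. The treatment of the observed characters there combines an entropy bound, as in \cite{COC}, with observability \cite{vHobs}. Section~\ref{sec:loc} uses the fact that the truth and a posterior sample are exchangeable, known as the Nishimori identity. It also aligns local estimates over a hierarchy of scales, as is done for group synchronization in \cite{AMMSS}.

\section{Main Results}

\subsection{Unique ergodicity}

The following condition says that the best approximate returns of the observed coordinate are not returns of the hidden part of the state. It is verified for two families in Section~\ref{sec:examples}.

\begin{assumption}\label{as:res}
There is a resonance sequence $(q_k)$ such that $\psi(q_kg)$ does not converge to $1$ for any character $\psi$ of $\X$ that is non-trivial on $H$.
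\end{assumption}

\begin{theorem}[\textbf{Arithmetic Threshold for Unique Ergodicity}]\label{thm:main}
Let $H\neq\{0\}$.
\begin{itemize}
\item[(i)] If $\eps<\eps_c(\alpha)$, there is $\sigma_0=\sigma_0(\alpha,\eps)>0$ such that, for every $\sigma<\sigma_0$, the filter has uncountably many ergodic invariant measures and is not an $L$-chain.
\item[(ii)] If $\eps\ge\eps_c(\alpha)$ and Assumption~\ref{as:res} holds, then for every $\sigma>0$ the filter is a uniquely ergodic $L$-chain. Moreover, $\eta^nf$ converges uniformly to a constant for every continuous $f$ on $\Z$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:noise}
Let $H\ne\{0\}$ and let Assumption~\ref{as:res} hold. There is $\sigma_c\in[0,\infty]$ such that the filter is uniquely ergodic for $\sigma>\sigma_c$ and is not uniquely ergodic for $\sigma<\sigma_c$. We have $\sigma_c=0$ if and only if $\eps\ge\eps_c(\alpha)$. If $\beta(\alpha)>0$, then $\sigma_c<\infty$.
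\end{corollary}

In particular, under these hypotheses there is a phase transition at a positive and finite noise level whenever $0<\beta(\alpha)<\infty$ and $\eps<\eps_c(\alpha)$. This includes the case $\eps=0$, in which no measurement is lost.

\subsection{The type of the stationary filter}

When nothing is hidden, the threshold appears in the structure of the invariant measure. The next result holds for every irrational $\alpha$.

\begin{theorem}[\textbf{Atomic versus Singular Continuous Filters}]\label{thm:type}
Let $\X=\TT$, let $\chi$ be the identity, and let $g=\alpha$. For all $\eps$ and $\sigma$ the filter has a unique invariant measure $\nu$.
\begin{itemize}
\item[(i)] If $\eps<\eps_c(\alpha)$ and $\sigma<\sigma_0(\alpha,\eps)$, then $\nu$-almost every $z$ is purely atomic.
\item[(ii)] If $\eps\ge\eps_c(\alpha)$, then for every $\sigma>0$, $\nu$-almost every $z$ has no atoms. There is $\sigma_1=\sigma_1(\alpha,\eps)>0$ such that, for $\sigma<\sigma_1$, $\nu$-almost every $z$ is also singular with respect to Lebesgue measure.
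\end{itemize}
\end{theorem}

\subsection{Existence of a reachable state}

The model has all the properties required by \cite[Assumption 2 and Theorem 1]{DY}, except that $\theta=1$.

\begin{lemma}\label{lem:reach}
For all $x,x'\in\X$ and some constant $C$,
\[
W_1\big(\T(\cdot\mid x),\T(\cdot\mid x')\big)\le d(x,x'),\qquad
\norm{\Q(\cdot\mid x)-\Q(\cdot\mid x')}_{TV}\le C\,d(x,x').
\]
Moreover, $z\T^n\to\lambda$ weakly and uniformly in $z$, the kernel $\eta$ is weak Feller, and $\lambda$ is an aperiodic reachable state.
\end{lemma}

\begin{proof}
The first bound follows by using the same step for both copies. The second holds because Gaussian laws are Lipschitz in their mean. For a non-trivial character $\psi$ we have $\psi(g)\ne1$, so
\[
|z\T^n(\psi)|\le\big|(1+\psi(g))/2\big|^n\to0 .
\]
The map $F$ is jointly continuous, and the law of $Y_1$ is continuous in $z$ in total variation. Hence $\eta$ is weak Feller.

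Let $O$ be an open neighborhood of $\lambda$. For all large $n$ and all $z$ we have $z\T^n\in O$. Since $F(z,0)=z\T$, the filter started at $z$ lies in $O$ at time $n$ whenever $Y_1,\dots,Y_n$ are close enough to $0$. This event has positive probability.
\end{proof}

\subsection{Two families of examples}\label{sec:examples}

We will use the following fact more than once. If $q_k\to\infty$, then
\begin{equation}\label{null}
\{t\in\TT:\e(q_kt)\to1\}\ \text{ has Lebesgue measure zero.}
\end{equation}
Indeed, the integral of $\e(q_kt)$ over this set tends to its measure by dominated convergence, and to $0$ by the Riemann--Lebesgue lemma.

\subsubsection{A hidden angle}
Let $\X=\TT^2$, $\chi(x_1,x_2)=x_1$ and $g=(\alpha,\omega)$. If $\psi$ is non-trivial on $H$, then $\psi(g)=\e(j\alpha+l\omega)$ for integers $j$ and $l\ne0$. By \eqref{null}, for every irrational $\alpha$, Assumption~\ref{as:res} holds for almost every $\omega$. For almost every $\omega$ the element $g$ also generates a dense subgroup.

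\subsubsection{A half-turn ambiguity}
Let $\X=\TT$ and $\chi(x)=2x$, so that $H=\{0,\frac12\}$ and $\alpha=2g$. Assumption~\ref{as:res} holds if $q_kg\to\frac12$ along some resonance sequence.

For every irrational $\alpha$, this is true of at least one of the two solutions $g$ of $2g=\alpha$. To see it, regard $\alpha$ as a real number and take a resonance sequence coming from convergents $p_k/q_k$. Pass to a subsequence on which $p_k$ and $q_k$ have constant parities. They are not both even, so $p_k+iq_k$ is odd for some $i\in\{0,1\}$. Then $g=(\alpha+i)/2$ works.

The irrational $g$ with $\norm{qg-\frac12}<e^{-q^2}$ for infinitely many $q$ form a dense $G_\delta$ set. They satisfy Assumption~\ref{as:res}, with $\beta(2g)=\infty$. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}
Let $X_n=X_{n-1}+\xi_ng$ on $\TT$ and $Y_n=e^{4\pi iX_n}+\sigma V_n$. For Lebesgue almost every $g$, the filter fails to be uniquely ergodic for all sufficiently small $\sigma$. For a dense $G_\delta$ set of $g$, it is uniquely ergodic for all $\sigma>0$.
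\end{corollary}

\begin{remark}
We do not determine the value of $\sigma_c$ when it is positive, nor whether it is finite when $\beta(\alpha)=0$. We also make no claim about unique ergodicity when $H\neq\{0\}$, $\eps\ge\eps_c(\alpha)$ and Assumption~\ref{as:res} fails.
\end{remark}

\section{Proofs of the Main Theorems}

\subsection{Reduction to the memory of the walk}

For $\omega\in\TT$ define
\[
M_n(\omega)=\E\,\big|\E[\e(\omega S_n)\mid X_0,Y_1^n]\big| .
\]
The noise is rotation invariant, so $M_n$ does not depend on the law of $X_0$. It is continuous in $\omega$. It is non-increasing in $n$, because conditioning also on $\xi_1$ turns $M_{n+1}$ into $M_n$. It is non-increasing in $\sigma$, because the observer can add noise to the non-zero measurements.

For $j\in\mathbb{Z}$, let $u_j(y)=\e(j\arg y)$ for $y\neq0$, and let $u_j(0)=0$. Then
\begin{equation}\label{cj}
\E[u_j(Y_n)\mid X_n]=c_j\,\e(j\Phi_n),\qquad c_j:=b\,\E\,u_j(1+\sigma V_1).
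\end{equation}
We have $c_j>0$, since in polar coordinates the angular integral $\int_0^{2\pi}\cos(jt)\,e^{r\cos t/\sigma^2}dt$ is a positive multiple of a modified Bessel function. Also $c_j\to b$ as $\sigma\to0$. It follows that
\begin{equation}\label{obs}
\E[u_j(Y_{n+1})\mid X_n]=c_j\,\frac{1+\e(j\alpha)}2\,\e(j\Phi_n),
\end{equation}
and the coefficient is non-zero because $\alpha$ is irrational.

\begin{lemma}\label{lem:criterion}
The filter is uniquely ergodic if and only if $M_n(\omega)\to0$ whenever $\e(\omega)=\psi(g)$ for a character $\psi$ that is non-trivial on $H$. In that case $\eta^nf$ converges uniformly to a constant for every continuous $f$.
\end{lemma}

\begin{proof}
The $H$-invariant measures form a compact subset of $\Z$ that is preserved by \eqref{update}, so this subset carries an invariant measure. On it, $z(\psi)=0$ for every $\psi$ non-trivial on $H$. Suppose that the filter is uniquely ergodic, and start it from $Z_0=\delta_0$. Then the Ces\`aro means of $\E|Z_n(\psi)|=M_n(\omega)$ tend to $0$. By monotonicity, $M_n(\omega)\to0$.

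For the converse, let $X_0\sim\lambda$, and put
\[
Z_m^-=\Pr(X_m\in\cdot\mid Y_1^m),\qquad Z_m^+=\Pr(X_m\in\cdot\mid X_0,Y_1^m).
\]
We claim that, for every character $\psi$,
\begin{equation}\label{merge}
\frac1n\sum_{m<n}\E|Z_m^+(\psi)-Z_m^-(\psi)|\to0 .
\end{equation}
If $\psi$ is non-trivial on $H$, then $\E|Z_m^-(\psi)|\le\E|Z_m^+(\psi)|=M_m(\omega)\to0$. Otherwise $\psi=\e(j\chi)$ for some $j$. By \eqref{obs} and Pinsker's inequality,
\[
\sum_{m<n}\E|Z_m^+(\psi)-Z_m^-(\psi)|^2\le C_j\sum_{m<n}I(X_0;Y_{m+1}\mid Y_1^m)=C_j\,I(X_0;Y_1^n),
\]
where $I$ denotes mutual information. Reveal the steps, the losses, and the multiple of $1/n$ nearest to $\Phi_0$. The last of these has entropy at most $\log n$. What remains is a Gaussian family in which each of at most $n$ means is known to within $2\pi/n$. Hence $I(X_0;Y_1^n)\le\log n+2\pi^2/(n\sigma^2)$, and \eqref{merge} follows.

Let $f$ be continuous and convex on $\Z$. We compare the filter at time $n+m$ with one that ignores $Y_1^n$ and with one that is told $X_n$. Jensen's inequality gives
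\begin{equation}\label{sandwich}
\eta^mf(z\T^n)\le\eta^{n+m}f(z)\le\int\eta^mf(\delta_x)\,(z\T^n)(dx).
\end{equation}
As $n\to\infty$, the outer terms converge uniformly in $z$ to $\E f(Z_m^-)$ and $\E f(Z_m^+)$, by Lemma~\ref{lem:reach}. The countably many characters determine the topology of $\Z$. So \eqref{merge} shows that the difference of these two limits tends to $0$ along a subsequence of $m$. Thus $\eta^nf$ converges uniformly to a constant.

Differences of continuous convex functions form a vector lattice that contains the constants and separates points. They are therefore dense in $C(\Z)$, and the convergence extends to all continuous $f$. This implies unique ergodicity.
\end{proof}

\subsection{Loss of memory above the threshold}

Let $p_\phi$ be the density of $\e(\phi)+\sigma V_1$. For every $\phi$,
\[
p_\phi(y)\ge p_*(y):=\frac1{2\pi\sigma^2}\,e^{-(|y|+1)^2/(2\sigma^2)} .
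\]
The mass $\mu(\sigma):=\int p_*$ lies in $(0,1)$ and tends to $1$ as $\sigma\to\infty$.

\begin{lemma}\label{lem:forget}
Suppose that $\eps+b\mu(\sigma)>\eps_c(\alpha)$. If $\e(q_k\omega)$ does not converge to $1$ along some resonance sequence $(q_k)$, then $M_n(\omega)\to0$.
\end{lemma}

\begin{proof}
Choose $c\in(0,1)$ with $\eps':=\eps+bc\mu(\sigma)>\eps_c(\alpha)$. Define $\gamma$ by $\eps'\cosh\gamma=1$, so that $0<\gamma<2\beta$.

The channel can be realized as follows. Each time is \emph{blank} with probability $\eps'$, independently of the other times and of the signal. At a blank time, $Y_t$ has a fixed law. At any other time it has the density $r_{\Phi_t}$, where $r_\phi=(p_\phi-cp_*)/(1-c\mu(\sigma))$. Since $p_{\phi'}-cp_*\ge(1-c)p_{\phi'}$, the relative entropy satisfies
\begin{equation}\label{KL}
\operatorname{KL}(r_\phi\,\|\,r_{\phi'})\le\int\frac{(r_\phi-r_{\phi'})^2}{r_{\phi'}}
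\le\frac{e^{|\e(\phi)-\e(\phi')|^2/\sigma^2}-1}{(1-c)(1-c\mu(\sigma))}\le C\norm{\phi-\phi'}^2 .
\end{equation}

Take $X_0=0$. Let $q$ tend to infinity along a subsequence of $(q_k)$ on which $|\cos\pi q\omega|\le\rho<1$. Let $\ell$ be the least integer with $\ell\ge q/\tanh\gamma$ and $\ell\equiv q\pmod 2$. Divide time into blocks of length $\ell$. Call a block \emph{ambiguous} if all its times are blank and $\sum(2\xi_t-1)=\pm q$ over the block.

Let $\Pr_\gamma$ be the tilted law under which the variables $2\xi_t-1$ are i.i.d.\ with mean $\tanh\gamma$. By the local limit theorem, a block is ambiguous with probability
\[
r=2(\eps'\cosh\gamma)^\ell e^{-\gamma q}\,{\Pr}_\gamma\Big(\sum_{t\le\ell}(2\xi_t-1)=q\Big)\ge c'q^{-1/2}e^{-\gamma q}.
\]
Put $n=\ell\lceil q/r\rceil$. Since $\gamma<2\beta$, we have $n\norm{q\alpha}^2\to0$.

Fix $K\geq1$. With probability tending to one, there are at least $K$ ambiguous blocks up to time $n$. Let $\mathcal G$ record the blank times, the positions of the first $K$ ambiguous blocks, the steps outside these blocks, and the steps inside each of them up to the flip $\xi\mapsto1-\xi$ of the whole block. Given $\mathcal G$, on the event that these blocks exist, the vector $\zeta$ of the signs of their sums is uniform on $\{\pm1\}^K$. Each flip changes $S_n$ by $\pm q$. Hence
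\[
|\E[\e(\omega S_n)\mid\mathcal G]|=|\cos\pi q\omega|^K\le\rho^K .
\]

At a non-blank time, changing $\zeta$ moves $\Phi_t$ by at most $K\norm{q\alpha}$. By \eqref{KL} and convexity of relative entropy,
\[
I(\zeta;Y_1^n\mid\mathcal G)\le CnK^2\norm{q\alpha}^2\to0 .
\]
Pinsker's inequality now gives
\[
M_n(\omega)\le\E\big|\E[\e(\omega S_n)\mid\mathcal G,Y_1^n]\big|\le\rho^K+o(1).
\]
Since $K$ is arbitrary and $M_n$ is monotone in $n$, the lemma follows.
\end{proof}

\subsection{Localization below the threshold}\label{sec:loc}

\begin{theorem}\label{thm:loc}
Let $\eps<\eps_c(\alpha)$. There is $\sigma_0(\alpha,\eps)>0$ with the following property. Let $\sigma<\sigma_0$, let $X_0$ be deterministic, and let $(S'_t)_{t\le n}$ be drawn from the law of $(S_t)_{t\le n}$ given $Y_1^n$, conditionally independently of the true path. Then, for all large $n$,
\[
\Pr(B_n=1,\ S_n'\ne S_n)\le b/8 .
\]
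\end{theorem}

The proof is an induction on scales. If the phase can be estimated accurately at one scale, two explanations of the data rarely change their offset (Lemmas~\ref{lem:close}--\ref{lem:const}). If the offset is nearly constant, averaging improves the accuracy at the next scale (Lemma~\ref{lem:avg}).

\subsubsection{Constants}
The hypothesis means that $\beta<\infty$ and $\eps\cosh2\beta<1$. We can therefore choose $\gamma>\gamma'>0$, $\beta'>\beta$, $a\in(0,\frac12)$ and $w,\tau\in(0,1)$ with
\begin{equation}\label{constants}
(\eps+w)\cosh\gamma\le1,\qquad \beta'<a\gamma',\qquad \tau\big(2+\gamma+\log(1/w)\big)\le\gamma-\gamma' .
\end{equation}
We then choose, in this order, a large integer $N$, a small $\delta_0\in(0,\frac1{32})$, and a small $\sigma_0$. Each requirement placed on one of them below involves only $\alpha$, $\eps$ and the constants chosen before it. For $k\ge0$ put
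\[
L_k=N^{k+1},\qquad \delta_k=\delta_0N^{-ak},\qquad G_k=\min\{q\ge1:\norm{q\alpha}\le4\delta_k\}.
\]
We have $G_k\ge G_0$, and $G_0\to\infty$ as $\delta_0\to0$. For small $\delta_0$, the definition of $\beta$ gives $e^{-\beta'G_k}\le\norm{G_k\alpha}\le4\delta_k$. Thus
\begin{equation}\label{dioph}
e^{-\gamma'G_k}\le(4\delta_k)^{\gamma'/\beta'} .
\end{equation}
By its minimality, $G_k$ is the denominator of a convergent of $\alpha$. The standard estimates for convergents \cite{Kh} give
\begin{equation}\label{sep}
\norm{j\alpha}\ge\frac1{2G_k}\qquad(1\le j<G_k).
\end{equation}
Finally, let $\kappa=\Pr(\norm{\arg(1+\sigma V_1)}>\delta_0/2)$. This tends to $0$ with $\sigma$, and we require $8\kappa\le N^{-3}$.

\subsubsection{Pairs and local estimates}
A \emph{pair} on $[0,n]$ is a joint law of observations $Y_1^n$ and two phase paths $\Phi,\Phi'$, such that each of $(\Phi,Y)$ and $(\Phi',Y)$ follows the model \eqref{model} for some initial law. The coupling is otherwise arbitrary. Primes denote quantities attached to $\Phi'$; the variables $B_t$ are common to both paths. Put
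\[
D_t=S_t'-S_t,\qquad \Delta_t=\Phi_t'-\Phi_t=\Delta_0+\alpha D_t .
\]
The increments of $D$ lie in $\{-1,0,1\}$. A time $t$ is \emph{$k$-close} if $\norm{\Delta_t}\le2\delta_k$.

A time $t$ is an \emph{outlier} for $\Phi$ if $B_t=1$ and $\norm{\arg Y_t-\Phi_t}>\delta_0/2$. For each path, these events are independent and have probability at most $\kappa$. If $B_t=1$ and $\norm{\Delta_t}>\delta_0$, then $t$ is an outlier for at least one path. In particular,
\begin{equation}\label{outlier}
\Pr(B_t=1,\ \norm{\Delta_t}>\delta_0)\le2\kappa .
\end{equation}

The \emph{$k$-blocks} are the integer intervals $(iL_k,(i+1)L_k]$, $i\geq0$, contained in $[1,n]$. On each $k$-block $I$, use fresh randomness to draw $(\hat\Phi_t)_{t\in I}$ from the posterior law of the phases given $(Y_t)_{t\in I}$ alone, computed with a uniform initial phase. Define the residuals
\[
R_t=\hat\Phi_t-\Phi_t,\qquad R_t'=\hat\Phi_t-\Phi_t'=R_t-\Delta_t .
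\]
Their dependence on $k$ is left implicit.

\begin{lemma}\label{lem:iid}
For each $k$, the vectors $(B_t,R_t)_{t\in I}$, indexed by the $k$-blocks $I$, are i.i.d. Their law does not depend on the pair and is invariant under $R\mapsto-R$. The same holds for $R'$.
\end{lemma}

\begin{proof}
Multiplying the observations on $I$ by $\e(\phi)$ translates the local posterior by $\phi$. So the conditional law of $(R_t)_{t\in I}$ given $(\Phi,Y)$ is a fixed function of $(\xi_t,\e(-\Phi_t)Y_t)_{t\in I}$. These variables are i.i.d.\ in $t$, with a law that does not depend on the pair. Different blocks use independent randomness, and the first two claims follow.

For the symmetry, we may take $\Phi_0$ uniform. Then $\Phi$ and $\hat\Phi$ on $I$ are conditionally i.i.d.\ given the observations on $I$, which determine $(B_t)_{t\in I}$. The argument for $R'$ is the same.
\end{proof}

We prove by induction that, for every $k$ and a $k$-block $I$,
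\begin{equation}\tag{$P_k$}
\frac1{L_k}\sum_{t\in I}\Pr(B_t=1,\ \norm{R_t}>\delta_k)\le\frac1N .
\end{equation}
Property $(P_0)$ follows from \eqref{outlier}, applied to the pair formed by a path with uniform initial phase and its posterior sample.

\begin{lemma}\label{lem:close}
Assume $(P_k)$. For any pair and any fixed collection of $m\ge1$ distinct $k$-blocks, the probability that none of them contains a $k$-close time is at most $e^{-(1+\gamma)m}$.
\end{lemma}

\begin{proof}
Call a block \emph{bad} for $\Phi$ if $\norm{R_t}>\delta_k$ for at least half of its times with $B_t=1$. A bad block has fewer than $bL_k/2$ times with $B_t=1$, or at least $bL_k/4$ times with $B_t=1$ and $\norm{R_t}>\delta_k$. By the inequalities of Chebyshev and Markov, this has probability at most
\[
\frac4{bL_k}+\frac4{bN}\le\frac8{bN}.
\]
A block with no $k$-close time is bad for $\Phi$ or for $\Phi'$. So one of the two paths must have at least $m/2$ bad blocks. By Lemma~\ref{lem:iid}, the probability of this is at most $2\cdot2^m(8/(bN))^{m/2}\le(128/(bN))^{m/2}$. This is at most $e^{-(1+\gamma)m}$ for large $N$.
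\end{proof}

\subsubsection{Changes of offset}
Let $C_k(s)$ be the event that $s$ is $k$-close and that there is $s'\in(s,n]$ with $|D_{s'}-D_s|=G_k$ and no $k$-close time in $(s,s')$. We have
\begin{equation}\label{change}
t<t'\text{ are $k$-close and }\Delta_t\ne\Delta_{t'}\quad\Longrightarrow\quad C_k(s)\text{ occurs for some }s\in[t,t').
\end{equation}
Indeed, $\Delta$ must change between two consecutive $k$-close times. The corresponding change $j\ne0$ of $D$ satisfies $\norm{j\alpha}\le4\delta_k$, so $|j|\ge G_k$.

\begin{lemma}\label{lem:cross}
Assume $(P_0),\dots,(P_k)$. For any pair and any $s$, we have $\Pr(C_k(s))\le e^{-\gamma'G_k}$.
\end{lemma}

\begin{proof}
Write $G=G_k$, and let $s'$ be the first time with the stated property. Exchanging the two paths, at the cost of a factor $2$, we may assume that $D_{s'}-D_s=G$. Subtract $D_s$ from $D$. A return of $D$ to $0$ would be a $k$-close time, so $0<D_t<G$ for $s<t<s'$.

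\emph{Step 1: nested passages.} For $i\le k$, call a site $j\in\{1,\dots,G-1\}$ \emph{$i$-resonant} if $\norm{\Delta_s+j\alpha}\le2\delta_i$. Such a site satisfies $\norm{j\alpha}\le4\delta_i$. So no site is $k$-resonant, and by \eqref{sep} at most $16\delta_iG$ sites are $i$-resonant.

Let $h$ be the least $i$ such that $i=k$ or $16\delta_iG<1$. No site is $h$-resonant. For $i\le h$, the $i$-resonant sites cut $[0,G]$ into at most $n_i$ cells, where
\[
n_h=1,\qquad n_i=\lfloor32\delta_iG\rfloor\quad(i<h).
\]
The cells of level $i$ refine those of level $i+1$. For small $\delta_0$ we have $n_i\le\tau G$ for all $i\le h$.

A \emph{passage} through a cell $[j,j']$ is a time interval $[u,u']$ with $D_u=j$, $D_{u'}=j'$ and $j<D_t<j'$ for $u<t<u'$. It contains a passage through any sub-cell: take the first visit to the right endpoint, and the last earlier visit to the left endpoint. Starting from $[s,s']$, choose in this way one passage through each cell of each level, nested across levels.

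Let $O_i$ be the union of the integer intervals $(u,u')$ over the chosen passages of level $i$. These intervals are disjoint. We have $O_0\subset\dots\subset O_h=(s,s')$. The set $O_i$ is a union of at most $n_i$ intervals and contains no $i$-close time. The last step of each passage is $+1$, so
\begin{equation}\label{displace}
\sum_{t\in O_0}(\xi_t'-\xi_t)\ge G-n_0\ge(1-\tau)G .
\end{equation}

\emph{Step 2: counting.} We define deterministic families of subsets of $[1,n]$. Let $\F_h$ consist of the intervals $(s,s+j]$ with $0\le j\le3GL_h$. For $i<h$, let $\F_i$ consist of the sets that have at most $3GL_i$ elements, are unions of at most $n_i$ intervals, and are contained in a member of $\F_{i+1}$.

A union of intervals is determined by the left and right endpoints of its maximal intervals. Using $\sum_{j\le l}\binom mj\le(em/l)^l$, and the monotonicity of this bound in $l\le m$, we obtain
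\[
|\F_i|\le|\F_{i+1}|\Big(\frac{3eGL_{i+1}}{n_i}\Big)^{2n_i}\le|\F_{i+1}|\,(L_{i+1}/\delta_i)^{64\delta_iG}.
\]
If $h\ge1$, then $16\delta_{h-1}G\ge1$, and so $N^{a(h-1)}\le G$. In all cases, therefore, $h+1\le L_h\le N^2G^{1/a}$. It follows that, for small $\delta_0$,
\begin{equation}\label{count}
\sum_{i\le h}|\F_i|\le(h+1)(3GL_h+1)\exp\Big(64G\sum_{i\ge0}\delta_i\log\frac{L_{i+1}}{\delta_i}\Big)\le e^{\tau G}.
\end{equation}
The last inequality holds because the series tends to $0$ with $\delta_0$, the prefactor is bounded by a fixed power of $NG$, and $G\ge G_0\to\infty$. We also require $e^{\tau G_0}\ge8$.

\emph{Step 3: long passages.} Suppose that $|O_i|>3GL_i$ for some $i$, and take the largest such $i$. The first $3GL_i$ elements of $O_i$ then form a member of $\F_i$ with no $i$-close time. A member of $\F_i$ of this size contains at least $3G-2n_i\ge G$ complete $i$-blocks. By Lemma~\ref{lem:close} and \eqref{count}, this case has probability at most $e^{\tau G}e^{-\gamma G}$.

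\emph{Step 4: short passages.} Otherwise $O_0\in\F_0$. Fix $O\in\F_0$, so that $|O|\le3GN$. We bound the probability that $O$ has no $0$-close time and satisfies \eqref{displace}.

If $\sum_{t\in O}B_t\ge\tau G$, one of the paths has at least $\tau G/2$ outliers in $O$. This has probability at most $2\cdot2^{3GN}\kappa^{\tau G/2}$, which is at most $e^{-\gamma G}$ for all $G\ge1$ once $\sigma_0$ is small.

Suppose instead that $\sum_{t\in O}B_t<\tau G$. By \eqref{displace}, one of the sums $\sum_{t\in O}(2\xi'_t-1)$ and $\sum_{t\in O}(1-2\xi_t)$ is at least $(1-\tau)G$. For each path separately, the steps are independent of the $B_t$, and $\E w^{B_t}\le\eps+w$. By Markov's inequality and \eqref{constants}, the probability is at most
\[
2\,w^{-\tau G}e^{-\gamma(1-\tau)G}\big((\eps+w)\cosh\gamma\big)^{|O|}\le2\,w^{-\tau G}e^{-\gamma(1-\tau)G}.
\]

Summing over $O\in\F_0$, adding Step 3, and restoring the factor $2$, we get
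\[
\Pr(C_k(s))\le8\,e^{\tau G}w^{-\tau G}e^{-\gamma(1-\tau)G}\le e^{-\gamma'G},
\]
by the last inequality in \eqref{constants}.
\end{proof}

\begin{lemma}\label{lem:const}
Assume $(P_0),\dots,(P_k)$, and let $L_{k+1}\le n\le L_{k+2}$. For any pair on $[0,n]$ and any $s,s'\in[0,n]$,
\begin{equation}\label{const1}
\Pr(s\text{ and }s'\text{ are $0$-close},\ \Delta_s\ne\Delta_{s'})\le\tfrac12N^{-3}.
\end{equation}
Consequently, for $s,s'\ge1$,
\begin{equation}\label{const2}
\Pr(B_s=B_{s'}=1,\ \Delta_s\ne\Delta_{s'})\le N^{-3}.
\end{equation}
\end{lemma}

\begin{proof}
For $1\le j\le k+1$, let
\[
J_j(s)=\{t\in[0,n]:|t-s|\le(j+1)L_{j+1}\}.
\]
These windows increase with $j$, and $J_{k+1}(s)=[0,n]$. For $j\le k$, the number of $j$-blocks in $J_j(s)$ is at least
\[
\min\{(j+1)N,\,N^{k+1-j}\}-2\ge N\min\{j+1,\,k+1-j\}-2 .
\]
We apply Lemma~\ref{lem:close}. Outside an event of probability at most $4\sum_{i\ge1}e^{2-Ni}\le60e^{-N}$, there are $j$-close times $t_j\in J_j(s)$ and $t_j'\in J_j(s')$ for all $1\le j\le k$. Put $t_0=s$ and $t_0'=s'$.

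Suppose that $s$ and $s'$ are $0$-close and that $\Delta_s\ne\Delta_{s'}$. Then $\Delta$ changes at some link of the chain $t_0,\dots,t_k,t_k',\dots,t_0'$. The times $t_j$ and $t_{j+1}$ are both $j$-close, as are $t_j'$ and $t_{j+1}'$. The times $t_k$ and $t_k'$ are both $k$-close. By \eqref{change}, the event $C_j(u)$ occurs for some $j\le k$ and some $u\in J_{j+1}(s)\cup J_{j+1}(s')$.

By Lemma~\ref{lem:cross} and \eqref{dioph}, the probability in \eqref{const1} is therefore at most
\[
60e^{-N}+6\sum_{j\ge0}(j+2)N^{j+3}\big(4\delta_0N^{-aj}\big)^{\gamma'/\beta'} .
\]
The series converges because $a\gamma'>\beta'$, and it tends to $0$ with $\delta_0$. Taking $N$ large and then $\delta_0$ small gives \eqref{const1}. Inequality \eqref{const2} follows from \eqref{outlier} and $8\kappa\le N^{-3}$.
\end{proof}

\subsubsection{Passing to the next scale}

\begin{lemma}\label{lem:avg}
Properties $(P_0),\dots,(P_k)$ imply $(P_{k+1})$.
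\end{lemma}

\begin{proof}
Let $n=L_{k+1}$. Take $\Phi_0$ uniform, and let $\Phi'$ be a posterior sample of the path given $Y_1^n$. This is a pair, and $(B_t,\Delta_t)_{1\le t\le n}$ has the law of the loss indicators and residuals on a $(k+1)$-block. It suffices to show, for each $s\in[1,n]$, that
\[
\Pr(B_s=1,\ \norm{\Delta_s}>\delta_{k+1})\le1/N .
\]

Let $R,R'$ be the residuals on the $N$ blocks of level $k$. Let $\vartheta=bN^{-a}/24$, which is at least $1/N$ for large $N$. For $x\in\TT$, let $f(x)$ be the representative of $x$ in $[-\delta_k,\delta_k]$ if there is one, and $0$ otherwise. This function is odd. Define
\[
T=\frac1n\sum_{t=1}^nB_tf(R_t),\qquad U=\frac1n\sum_{t=1}^nB_t\mathbf 1_{\{\norm{R_t}>\delta_k\}},
\]
and define $T',U'$ in the same way from $R'$.

By Lemma~\ref{lem:iid}, each of these is an average of $N$ i.i.d.\ bounded block averages. Moreover $\E T=\E T'=0$, and $\E U=\E U'\le\vartheta$ by $(P_k)$. Hoeffding's inequality shows that, outside an event of probability $7e^{-N\vartheta^2/2}$,
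\begin{equation}\label{good1}
|T|,|T'|\le\vartheta\delta_k,\qquad U,U'\le2\vartheta,\qquad\frac1n\sum_{t=1}^nB_t\ge b-\vartheta .
\end{equation}
By \eqref{const2} and Markov's inequality, outside an event of probability $N^{-3}/\vartheta\le N^{-2}$, either $B_s=0$ or
\begin{equation}\label{good2}
\frac1n\sum_{t=1}^nB_t\mathbf 1_{\{\Delta_t\ne\Delta_s\}}\le\vartheta .
\end{equation}

Suppose that \eqref{good1} and \eqref{good2} hold. Call $t$ \emph{regular} if $B_t=1$, $\norm{R_t}\le\delta_k$, $\norm{R_t'}\le\delta_k$ and $\Delta_t=\Delta_s$. At most $5\vartheta n$ times with $B_t=1$ are not regular, so at least $(b-6\vartheta)n\ge bn/2$ times are regular.

At every regular time, $f(R_t)-f(R_t')$ equals the representative of $\Delta_s$ in $[-2\delta_k,2\delta_k]$. At any other time, this difference is at most $2\delta_k$ in absolute value. Hence
\[
\frac b2\,\norm{\Delta_s}\le|T-T'|+10\vartheta\delta_k\le12\vartheta\delta_k .
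\]
This says that $\norm{\Delta_s}\le\delta_kN^{-a}=\delta_{k+1}$. Finally, since $a<\frac12$, we have $7e^{-N\vartheta^2/2}+N^{-2}\le1/N$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
By Lemma~\ref{lem:avg}, $(P_k)$ holds for all $k$. The paths $\Phi_0+\alpha S_t$ and $\Phi_0+\alpha S_t'$ form a pair with $\Delta_0=0$, so time $0$ is $0$-close. Since $\alpha$ is irrational, $\Delta_n\ne0$ exactly when $S'_n\ne S_n$. For $n\ge L_1$, inequalities \eqref{const1} and \eqref{outlier} give
\[
\Pr(B_n=1,\ S_n'\ne S_n)\le\tfrac12N^{-3}+2\kappa\le N^{-3}.
\]
This is at most $b/8$ for large $N$.
\end{proof}

\subsection{Completion of the proofs}

Let $A(z)=\sum_xz(\{x\})^2$. This is the mass that $z\otimes z$ gives to the diagonal, so it is upper semicontinuous, and $\mathcal K=\{z:A(z)\ge\frac34\}$ is closed. Every $z\in\mathcal K$ has an atom of mass at least $\frac34$. Hence $|z(\psi)|\ge\frac12$ for all $z\in\mathcal K$ and all characters $\psi$.

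\begin{lemma}\label{lem:atoms}
If $\eps<\eps_c(\alpha)$ and $\sigma<\sigma_0$, there is an ergodic invariant measure $\nu_1$ with $\nu_1(\mathcal K)>0$.
\end{lemma}

\begin{proof}
Start the filter at a point mass. Then $1-A(Z_n)=\Pr(S_n'\ne S_n\mid Y_1^n)$, so Theorem~\ref{thm:loc} gives $\E[B_n(1-A(Z_n))]\le b/8$ for large $n$. By Markov's inequality, $\Pr(Z_n\in\mathcal K)\ge b/2$. Any limit point of the Ces\`aro means of the laws of $Z_n$ is invariant and gives mass at least $b/2$ to $\mathcal K$. Take a suitable ergodic component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\lambda_H$ be the Haar probability measure of $H$. For $t\in[0,1]$, put $\Theta_tz=tz+(1-t)\,z*\lambda_H$. The channel is invariant under $H$, and $\T$ commutes with translations. So $z$ and $\Theta_tz$ give the same law to $Y_1$, and $F(\Theta_tz,y)=\Theta_tF(z,y)$. The image $\nu_t$ of $\nu_1$ under $\Theta_t$ is therefore invariant. It is ergodic, because its stationary process is a factor of an ergodic process.

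If $\psi$ is non-trivial on $H$, then
\[
\int|z(\psi)|\,\nu_t(dz)=t\int|z(\psi)|\,\nu_1(dz),
\]
and the last integral is positive. Thus the measures $\nu_t$ are distinct. An $L$-chain on a compact space with a reachable state is uniquely ergodic \cite[Theorem 5]{DY}. By Lemma~\ref{lem:reach}, the filter cannot be an $L$-chain.

(ii) Since $\mu(\sigma)>0$, we have $\eps+b\mu(\sigma)>\eps\ge\eps_c(\alpha)$ for every $\sigma$. Assumption~\ref{as:res} and Lemma~\ref{lem:forget} verify the condition of Lemma~\ref{lem:criterion}. A uniformly convergent sequence of continuous functions on a compact space is equicontinuous, so the filter is an $L$-chain.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
By Lemma~\ref{lem:criterion} and the monotonicity of $M_n$ in $\sigma$, unique ergodicity persists when $\sigma$ increases. This defines $\sigma_c$, and Theorem~\ref{thm:main} shows when it vanishes. If $\beta>0$, then $\eps_c(\alpha)<1$, so Lemma~\ref{lem:forget} applies for all large $\sigma$.
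\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
Here $H=\{0\}$, so the condition in Lemma~\ref{lem:criterion} is vacuous and $\nu$ is unique. Write $\hat z(j)=\int\e(jx)\,z(dx)$, and let $P^z$ be the law of $Y_1$ when $X_0\sim z$. By \eqref{obs}, $P^z$ determines $z$.

(i) Let $v(z)$ be the mass of the atomic part of $z$. When $v(z)>0$, let $z^{\mathrm{at}}$ be the normalized atomic part. Both the prediction step and multiplication by a positive function preserve atomic measures and atomless measures. Hence
\[
v(F(z,y))=v(z)\,\frac{dP^{z^{\mathrm{at}}}}{dP^z}(y),
\]
where the right side is $0$ if $v(z)=0$. So $v(Z_n)$ is a bounded martingale.

When $Z_0\sim\nu$, this martingale is stationary, and therefore constant in time. By ergodicity it equals a deterministic constant, which is positive by Lemma~\ref{lem:atoms}. The display then gives $P^{z^{\mathrm{at}}}=P^z$ for $\nu$-almost every $z$. Hence $z=z^{\mathrm{at}}$.

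(ii) By Lemma~\ref{lem:forget} and \eqref{null}, $M_n(\omega)\to0$ for almost every $\omega$. Apply the upper bound in \eqref{sandwich} to the convex function $z\mapsto|\hat z(j)|$, and integrate against $\nu$. For all $j$ and $n$, this gives
\[
\int|\hat z(j)|^2\,\nu(dz)\le\int|\hat z(j)|\,\nu(dz)\le M_n(j\alpha).
\]
Now average over $j$. Wiener's theorem on the atoms of a measure and the equidistribution of $j\alpha$ yield
\[
\int A\,d\nu\le\int_\TT M_n(\omega)\,d\omega .
\]
The right side tends to $0$. So $\nu$-almost every $z$ has no atoms.

It remains to prove singularity. Since $\eps_c(\alpha)\le\eps<1$, we can fix $0<\beta_0<\beta$. Choose an integer $K$ such that $(b/2)^{1/K}\ge e^{-\beta_0/4}$, and such that any $K$ consecutive integers include a $j$ with $\norm{j\alpha}\le\frac14$. Choose $\sigma_1$ so that, for $\sigma<\sigma_1$, the constants in \eqref{cj} satisfy $c_j\ge b/\sqrt2$ for $1\le j\le2K$.

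Let $q\to\infty$ along integers with $\norm{q\alpha}\le e^{-\beta_0q}$. We can choose integers
\[
q=j_1>j_2>\dots>j_\ell>j_{\ell+1}=0
\]
with $\norm{j_i\alpha}\le\frac14$, with all gaps at most $2K$, and with all gaps but the last at least $K$. Then $\ell\le q/K+1$. Put $\Xi_1=\prod_{i=1}^\ell u_{j_i-j_{i+1}}(Y_i)$. Since
\[
\sum_{i=1}^\ell(j_i-j_{i+1})\Phi_i=q\Phi_0+\alpha\sum_{i=1}^\ell j_i\xi_i,
\]
we have $\E[\Xi_1\mid X_0]=c\,\e(q\Phi_0)$, where
\[
c=\prod_{i=1}^\ell c_{j_i-j_{i+1}}\frac{1+\e(j_i\alpha)}2,\qquad |c|\ge(b/2)^\ell\ge(b/2)\,e^{-\beta_0q/4}.
\]

Form the same statistic on $J=\lceil e^{3\beta_0q/4}\rceil$ consecutive blocks of length $\ell$. Call the results $\Xi_1,\dots,\Xi_J$, and put $n=J\ell$. The variables $\Xi_i-c\,\e(q\Phi_{(i-1)\ell})$ are martingale differences with second moment at most $1$. Also $|\e(q\Phi_t)-\e(q\Phi_n)|\le2\pi n\norm{q\alpha}$ for $t\le n$. Therefore, for any initial law,
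\[
\Big(\E\Big|\frac1{cJ}\sum_{i=1}^J\Xi_i-\e(q\Phi_n)\Big|^2\Big)^{1/2}\le\frac1{|c|\sqrt J}+2\pi n\norm{q\alpha}\longrightarrow0 .
\]
The conditional mean $\hat Z_n(q)$ estimates $\e(q\Phi_n)$ at least as well in mean square. Taking $Z_0\sim\nu$, we conclude that $\int|\hat z(q)|^2\,\nu(dz)\to1$. Along a subsequence, $|\hat z(q)|\to1$ for $\nu$-almost every $z$. By the Riemann--Lebesgue lemma, such a $z$ has no absolutely continuous part.
\end{proof}

\end{document}
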